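# Certifying Stationary Density Ratios: Optimal Sample Complexity in Infinite-Horizon Off-Policy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li, Tang and Zhou showed that a weight function is the stationary density ratio of two policies if and only if a mini-max loss vanishes. We give the optimal finite-sample form of this theorem. We construct a closed-form empirical loss that bounds the error of any given bounded weight function, without a model of the true ratio. With $S$ states, horizon $H$ and weights bounded by $C$, it distinguishes the true ratio from one with total variation error $\epsilon$ using

$$O\Big(C\Big[\frac{\sqrt S H}{\epsilon^2}+\min\Big\{\frac{S^{3/4}H}{\epsilon},\ \frac{S^{2/3}H^{4/3}}{\epsilon^{4/3}}\Big\}\Big]\Big)$$

independent transitions. We prove a lower bound that matches up to an absolute constant, for both average and discounted rewards. In contrast, the original empirical loss needs $\Omega(C\sqrt S H^2/\epsilon^2)$ transitions with any discriminator class, and estimating the ratio needs $\Omega(CSH/\epsilon^2)$.

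## 1 Introduction

Off-policy estimation asks for the value of a target policy from data logged under a behavior policy. Weighting whole trajectories can give a variance exponential in the horizon. Liu, Li, Tang and Zhou [1] avoided this by weighting single transitions with the ratio of the two stationary state distributions. Their main theorem identifies this ratio as the unique normalized solution of moment equations that involve only behavior data.

Later work has shown how to estimate the ratio when a given function class approximates it [2, 3, 4], and how to select nearly the best of several candidates [5]. These guarantees leave open whether the resulting weights are accurate, since the class may be wrong and all candidates may be poor. With infinite data, the theorem of [1] answers this question, because one can check the moment equations. We determine how much data the check requires.

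Our main result (Theorem 6) is that the necessary and sufficient number of transitions is

$$n^\star\asymp C\Big[\frac{\sqrt S H}{\epsilon^2}+\min\Big\{\frac{S^{3/4}H}{\epsilon},\ \frac{S^{2/3}H^{4/3}}{\epsilon^{4/3}}\Big\}\Big].\tag{1}$$

Here and below, $\asymp$, $\lesssim$ and $\gtrsim$ hide only absolute constants. The cost is at most linear in the horizon and is sublinear in the number of states. Neither the empirical loss of [1] nor estimation of the ratio has both properties (Proposition 7).

The method measures a discriminator by how much it changes along observed transitions. In a finite state space, this amounts to replacing the fixed kernel of [1] with the regularized inverse Laplacian of the transition graph. The difficulty is that (1) can be far too small for this graph to approximate its population version. We show that a one-sided approximation in Frobenius norm is enough, and that its cost, the second term of (1), is unavoidable.

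## 2 Background

**Problem Definition.** Consider a Markov decision process with transition kernel $T$, initial distribution $d_0$ and discount factor $\gamma\in(0,1]$. The case $\gamma=1$ is the average reward criterion. The state space $\mathcal S$ has $S$ elements, except in Theorem 3, where it is arbitrary. For the target policy $\pi$, put

$$P(s'|s)=\gamma\sum_a\pi(a|s)T(s'|s,a)+(1-\gamma)d_0(s').$$

The visitation distribution $d_\pi$ is the invariant distribution of $P$, which we assume is unique. Let $\mu=d_{\pi_0}>0$ be the visitation distribution of the behavior policy $\pi_0$. The true ratio is $w^\star=d_\pi/\mu$.

Both policies are known, $\pi(\cdot|s)\ll\pi_0(\cdot|s)$, and $\beta=\pi/\pi_0$, with $0/0=0$. We observe independent transitions $(s,a,s')\sim\mu(s)\pi_0(a|s)T(s'|s,a)$. When $\gamma<1$, each comes with an independent draw from $d_0$. Neither $T$ nor $\mu$ is known.

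A *candidate* is a function $w\ge0$, chosen independently of these data, such that

$$v:=w(s)\beta(a|s)\le C,\qquad \tfrac12\le z_w:=\mathbb E_\mu[w]\le2.\tag{2}$$

It may have been fitted by any method on a separate sample. Write $q_w=w\mu/z_w$, and write $q(g)$ for the expectation of $g$ under $q$. The error of $w$ is

$$\operatorname{err}(w)=\tfrac12\mathbb E_\mu\big|w/z_w-w^\star\big|=\max_{g:\mathcal S\to[0,1]}|q_w(g)-d_\pi(g)|.$$

This is the largest asymptotic bias of the self-normalized weighted estimator over all rewards in $[0,1]$.

**Bellman Equation.** Let $H\ge1$. We say that the *horizon is at most $H$* if, for every $g:\mathcal S\to[0,1]$, the equation

$$V-PV=g-d_\pi(g)\tag{3}$$

has a solution with values in $[0,H]$. For $\gamma<1$, the discounted value function of $g$ solves (3), so $H=1/(1-\gamma)$ is always valid. If all pairs of rows of $P^t$ are within $1/2$ in total variation, then $H=2t$ is valid, as one sees by shifting $\sum_{j\ge0}(P^jg-d_\pi(g))$ by a constant.

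**The Mini-max Loss.** For $\gamma=1$, the loss of [1] is

$$L(w,f)=\mathbb E[(v-w(s'))f(s')]=\mathbb E[v(f(s')-f(s))].\tag{4}$$

The first form is the one used there. The second follows from stationarity of $\mu$. Theorems 1 and 4 of [1] state that $L(w,\cdot)$ vanishes exactly at the true ratio, up to normalization. Their Theorem 2 gives a closed form for $\max_fL(w,f)^2$ over the unit ball of a reproducing kernel Hilbert space (RKHS). Their Theorems 6 and 7 bound the error of $w$ by the population loss for suitable discriminator classes.

**The Cost of a Long Horizon.** Suppose that $P$ switches between two states with probability $1/H$, and that $q_w=(\frac12+\epsilon,\frac12-\epsilon)$ with $z_w=1$. For the indicator $f$ of the second state, $L(w,f)^2=4\epsilon^2/H^2$, which suggests a sample size quadratic in $H$. However, $f$ rarely changes: $\mathbb E[v(f(s')-f(s))^2]=1/H$. The ratio of these two quantities is $4\epsilon^2/H$. We show next that every inaccurate candidate has a discriminator with such a ratio, and then that this can be used without knowing the discriminator.

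## 3 Certifying the Stationary State Density Ratio

We attach to each transition a next state $y$ such that, for all bounded $F$,

$$\mathbb E[vF(s,y)]=z_w\,\mathbb E_{s\sim q_w,\ y\sim P(\cdot|s)}[F(s,y)].\tag{5}$$

For $\gamma=1$ we take $y=s'$. Section 3.2 treats $\gamma<1$. For bounded $f$, define

$$L(w,f)=\mathbb E[v(f(y)-f(s))],\qquad \mathcal E(w,f)=\mathbb E[v(f(y)-f(s))^2],$$

$$D(w)=\sup_f\frac{L(w,f)^2}{\mathcal E(w,f)}.$$

All proofs are in the appendices.

### 3.1 Average Reward Case

A value function alone need not have a large ratio $L^2/\mathcal E$ under incorrect weights. When it fails, its square succeeds.

**Lemma 1.** *Let $g$ take values in $[0,1]$, and suppose that $V=Hu$ solves (3) with $\|u\|_\infty\le1$. Put $\epsilon=|q_w(g)-d_\pi(g)|$. Then some $f\in\{u,u^2\}$ satisfies*

$$L(w,f)^2\ge\frac{\epsilon^2}{5H}\Big(z_w\mathcal E(w,f)+\frac{z_w^2}{H}\Big).$$

This gives a quantitative form of the characterization in [1].

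**Theorem 2.** *If the horizon is at most $H$, then*

$$\frac{\operatorname{err}(w)^2}{5H}\le\frac{D(w)}{z_w}\le\chi^2(d_\pi\|q_w).$$

The example in Section 2 shows that the left inequality is sharp up to a constant.

To obtain an empirical loss, let $k$ be a measurable kernel with $k(s,s)\le1$ and separable RKHS $\mathcal K$. Associate with each transition the element $\psi=k(y,\cdot)-k(s,\cdot)$. Take three independent batches $I_0,I_1,I_2$ of $n$ transitions each. For $\lambda>0$, set

$$\hat A=\frac1n\sum_{j\in I_0}v_j\,\psi_j\otimes\psi_j,\qquad K=(\hat A+\lambda I)^{-1},\qquad \hat h_i=\frac1n\sum_{j\in I_i}v_j\psi_j.$$

Write $m=n/C$ and $\bar m=\min\{m,\dim\mathcal K\}$. Our loss and its noise level are

$$\hat D(w)=\langle\hat h_1,K\hat h_2\rangle,\qquad \tau=\frac{40\|K\hat A\|_F}{m}+\frac{920\sqrt{\bar m}}{\lambda m^2},\tag{6}$$

where $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm. By the Woodbury identity, both can be computed from kernel evaluations and one $n\times n$ matrix inverse.

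For $M>0$, let $\mathcal G$ be the set of $g:\mathcal S\to[0,1]$ for which (3) has a solution $V=Hu$ with

$$\|u\|_\infty\le1,\qquad\|u\|_{\mathcal K}\le M,\qquad\|u^2\|_{\mathcal K}\le M.$$

**Theorem 3.** *Let $\mathcal S$ be any measurable space and let $w$ satisfy (2). Take $\lambda=1/(HM^2)$ and define*

$$U(w)=640H\big(\hat D(w)+\tau\big).$$

*For every $n\ge1$, with probability at least $13/16$, both of the following hold:*

$$\sup_{g\in\mathcal G}|q_w(g)-d_\pi(g)|^2\le U(w),\tag{7}$$

$$\hat D(w)\le\tau+\Big(3+\frac{12\log(2+32\bar m)}{\lambda m}\Big)D(w).\tag{8}$$

Inequality (7) makes $U(w)$ a computable bound on the squared bias, however poor the candidate is. Inequality (8) shows that the bound is small for good candidates. At the true ratio, $D(w)=0$ and $U(w)\le1280H\tau$.

The noise level has a dimension-free bound. Since $\|K\hat A\|_F^2\le\operatorname{tr}\hat A/(4\lambda)$ and $\mathbb E\operatorname{tr}\hat A\le8$,

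$$\mathbb E[H\tau]\lesssim\frac{H^{3/2}M}{m}+\frac{H^2M^2}{m^{3/2}}.$$

The usual argument, which multiplies $\|V\|_{\mathcal K}^2$ by the sampling error of a fixed-kernel loss, gives $H^2M^2/m$.

In a finite state space, no assumption on the discriminator class is needed. With the delta kernel and $M=\sqrt S$, the set $\mathcal G$ contains every $g:\mathcal S\to[0,1]$. The matrix $\hat A$ is then the Laplacian of the graph with edges $\{s_j,y_j\}$ and weights $v_j/n$. Define

$$\rho_n^2=\frac{H\sqrt S}{m}+\frac{H^2S\sqrt{\min\{S,m\}}}{m^2}.\tag{9}$$

**Corollary 4.** *Suppose that there are $S$ states, that the horizon is at most $H$, and that $w$ satisfies (2). With the delta kernel and $M=\sqrt S$, with probability at least $13/16$,*

$$\operatorname{err}(w)^2\le U(w)\lesssim\rho_n^2+H\Big(1+\frac{HS\log(2S)}{m}\Big)\chi^2(d_\pi\|q_w).$$

In particular, $U(w)\lesssim\rho_n^2$ whenever $\chi^2(d_\pi\|q_w)\le\sqrt{\min\{S,m\}}/(m\log(2S))$, so the candidate need not be exact. The median of $O(\log(1/\eta))$ independent copies of $U(w)$ satisfies the same bounds with probability $1-\eta$.

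### 3.2 Discounted Reward Case

As observed in [1], discounting corresponds to restarting the chain from $d_0$.

**Lemma 5.** *Let $\gamma<1$. Independently for each transition, set $y=s'$ with probability $\gamma$, and otherwise let $y$ be the accompanying draw from $d_0$. Then (5) holds. Consequently all results of Section 3.1 hold, and one may take $H=1/(1-\gamma)$.*

When $z_w=1$, the resulting $L(w,f)$ equals the discounted population loss of [1].

### 3.3 Further Theoretical Analysis

We now show that the rate (9) cannot be improved. Fix $\gamma,S,H,C,\epsilon$. An *instance* consists of a process with $S$ states, two policies and a candidate satisfying (2), with horizon at most $H$. A test is given these parameters, the policies, the candidate and $n$ transitions. It *succeeds* if, on every instance,

- it accepts with probability at least $2/3$ when $w\propto w^\star$, and
- it rejects with probability at least $2/3$ when $\operatorname{err}(w)\ge\epsilon$.

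Let $n^\star$ be the least $n$ for which a successful test exists.

**Theorem 6 (Main theorem).** *Let $S\ge2$, $C\ge2$, $H\ge4$, $0<\epsilon\le1/128$ and $1-1/H\le\gamma\le1$. Then*

$$n^\star\asymp C\Big[\frac{\sqrt S H}{\epsilon^2}+\min\Big\{\frac{S^{3/4}H}{\epsilon},\ \frac{S^{2/3}H^{4/3}}{\epsilon^{4/3}}\Big\}\Big].$$

*The upper bound is attained by rejecting when $\hat D(w)>\tau$, with the choices in Corollary 4. The lower bound holds with two actions, known $d_0$ and $z_w=1$.*

The endpoints $\gamma=1-1/H$ and $\gamma=1$ give the discounted and average reward problems. The next result shows that two existing routes cannot attain this rate in general.

**Proposition 7.** *Take parameters as in Theorem 6, with $S\ge3$.*

*(i) A successful test that sees each transition only through $(w(s),\beta(a|s),s')$ needs $n\gtrsim C\sqrt S H^2/\epsilon^2$, even if $d_0$ is known.*

*(ii) Every estimator $\hat w$ based on $n$ transitions has $\mathbb E\operatorname{err}(\hat w)\gtrsim\min\{1,\sqrt{CSH/n}\}$ on some instance with $w^\star\beta\le3C$.*

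Part (i) covers every test built from the empirical loss of [1], with any kernel or discriminator class, because the first form in (4) uses only those quantities. Part (ii) shows that certification is cheaper than estimation by a factor of at least order $S^{1/4}$. For example, when $S=H^2$ and $C,\epsilon$ are fixed, both routes need order $H^3$ transitions, while $n^\star\asymp H^{5/2}$.

## 4 Related Work

Uehara, Huang and Jiang [2] and Uehara et al. [3] developed the finite-sample theory of mini-max weight learning under realizability and completeness conditions. Van der Laan and Kallus [4] removed completeness and obtained Kullback–Leibler bounds up to the approximation error of the ratio class. Van der Laan, Syrgkanis and Kallus [5] select among candidate ratios, with an oracle inequality relative to the best candidate. The approximation errors in these results are not observed. Corollary 4 gives an observable bound, which can be applied to the output of these methods on held-out data.

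Feng et al. [6] use kernel losses to build non-asymptotic confidence intervals for the value of one reward, assuming a known class that contains its $Q$-function. They allow dependent data and unknown behavior policies, which we do not. Our bound concerns the ratio, and hence all rewards at once, and comes with a matching lower bound.

The closest sharp result is that of Chan, Diakonikolas, Valiant and Valiant [7]: testing whether two unknown distributions are equal or $\epsilon$-far takes $\Theta(\sqrt S/\epsilon^2+S^{2/3}/\epsilon^{4/3})$ samples. Applying it to $q_w$ and $q_wP$ at accuracy $\epsilon/H$, after rejection sampling, solves our problem with

$$O\big(C[\sqrt S H^2/\epsilon^2+S^{2/3}(H/\epsilon)^{4/3}]\big)$$

transitions. For $H/\epsilon\le S^{1/4}$, our lower bound shows that this reduction is optimal. For larger $H/\epsilon$, our upper bound improves on it by a factor of order $\min\{H,\ H/(\epsilon S^{1/4})\}$. Identity testing for Markov chains [8, 9] compares a transition matrix with a known reference from one trajectory, which is a different problem.

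Several of our tools have precedents. Normalizing paired count differences by their covariance is Stuart's test of marginal homogeneity [10]. Covariance regularization of kernel tests appears in [11, 12]. The use of $V^2$ in Lemma 1 adapts total-variance arguments from reinforcement learning [13]. Lemma 9 uses Tropp's trace-exponential method [14]. Hiding a perturbation among randomly placed heavy elements comes from lower bounds for closeness testing [7, 15].

## 5 Conclusions

We have turned the characterization of the stationary density ratio in [1] into a finite-sample certificate, with optimal sample complexity in the number of states, the horizon, the weight bound and the accuracy. Optimality is proved for finite state spaces and independent transitions, and for the error of the ratio rather than the value of one specified reward. In the average reward case, a bound on $H$ must be supplied. We leave open the optimal rates for a single dependent trajectory and for general kernels.

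## Appendix A. A Family of Hard Instances

Take parameters as in Theorem 6. The states are a hub $o$ and leaves $1,\dots,\ell$, where $\ell=S-1$. The initial state is $o$, the actions are $+$ and $-$, and all observed rewards are zero. Put

$$b=\frac2H\le\frac12,\qquad\kappa=\frac{1-\gamma}{\gamma}\le\frac1{H-1}\le\min\Big\{b,\frac13\Big\}.$$

An instance is specified by $\delta\in(0,1/2]$, $t>0$, signs $\sigma_i\in\{-1,0,1\}$ and indicators $\zeta_i\in\{0,1\}$. Leaves with $\zeta_i=1$ are decoys, whose extra traffic masks the signs. Define

$$\nu_i=1+2t\zeta_i,\qquad\nu=\sum_i\nu_i,\qquad\alpha_i=b+t\zeta_i+\kappa\nu_i.$$

Note that $\nu_i-\alpha_i=1-b-\kappa+t\zeta_i(1-2\kappa)>0$. The transitions that change state are

$$T(i|o,+)=\frac{\alpha_i}{\nu},\qquad T(o|i,\pm)=\frac{b(1\pm\sigma_i\delta)+t\zeta_i}{\nu_i}.$$

All remaining probability is on self-loops.

The target policy always plays $+$. The behavior policy is uniform at the leaves and has $\pi_0(+|o)=1/(C-1)$. The candidate is

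$$w(o)=\frac{C}{2(C-1)},\qquad w(i)=\frac C2.$$

Thus $w\beta\le C$, and the policies and the candidate are the same throughout the family.

**Lemma 8.** *Every such instance has horizon at most $H$, and*

$$\mu(o)=1-\frac1C,\quad\mu(i)=\frac{\nu_i}{C\nu},\quad z_w=1,\quad q_w(o)=\frac12,\quad q_w(i)=\frac{\nu_i}{2\nu}.$$

*Put $\varrho=d_\pi/q_w$. Then $\varrho\le3$, and:*

*(a) if $\sigma=0$, then $w=w^\star$;*

*(b) if $\zeta_i=0$ and $\sigma_i\ne0$, then $\sigma_i(\varrho(o)-\varrho(i))\ge\delta/4$;*

*(c) if at least $\ell/2$ leaves are as in (b) and $\nu\le2\ell$, then $\operatorname{err}(w)\ge\delta/64$.*

*Proof.* Under either policy $\pi'$, the chain with restarts is irreducible. Put $e_i=\sum_a\pi'(a|i)T(o|i,a)$. A measure $x$ is invariant if and only if

$$x_i(\kappa+e_i)=x_o\,\pi'(+|o)\,\alpha_i/\nu\qquad\text{for all }i,$$

since the balance equation at the hub follows from those at the leaves.

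For $\pi_0$, we have $\kappa+e_i=\alpha_i/\nu_i$, so $x_o=(C-1)\nu$ and $x_i=\nu_i$ solve these equations. This gives $\mu$, $z_w$ and $q_w$. For $\pi$, we have $\kappa+e_i=(\alpha_i+b\sigma_i\delta)/\nu_i$, so

$$\frac{\varrho(i)}{\varrho(o)}=\frac{\alpha_i}{\alpha_i+b\sigma_i\delta}\in\Big[\frac23,2\Big].$$

Since $q_w(\varrho)=1$, this proves (a), as well as $2/3\le\varrho(o)\le6/5$ and $\varrho\le3$.

In case (b), $\alpha_i=b+\kappa\le2b$. Hence

$$\sigma_i(\varrho(o)-\varrho(i))=\frac{\varrho(o)b\delta}{\alpha_i+b\sigma_i\delta}\ge\frac23\cdot\frac{2\delta}5\ge\frac\delta4.$$

Because $q_w(o)=\sum_iq_w(i)$, every function $u$ satisfies

$$q_w(|u|)\ge\sum_iq_w(i)\,|u(o)-u(i)|.\tag{10}$$

Taking $u=\varrho-1$ in case (c) gives $2\operatorname{err}(w)\ge\frac\ell2\cdot\frac1{4\ell}\cdot\frac\delta4$, as claimed.

Finally, (3) is solvable by irreducibility. At leaf $i$ it reads

$$P(o|i)\,(V(i)-V(o))=g(i)-d_\pi(g).$$

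Since $P(o|i)\ge T(o|i,+)\ge b/2=1/H$, all values of $V-V(o)$ lie in $[-Hd_\pi(g),\,H(1-d_\pi(g))]$. This interval has length $H$. ∎

## Appendix B. Proofs

### B.1 The population loss

**Proof of Lemma 1.** Both $L$ and $\mathcal E$ are linear in $w$, so it suffices to treat $z_w=1$. By (3) and (5),

$$|L(w,u)|=\epsilon/H,\qquad\|Pu-u\|_\infty\le1/H.$$

Put $e=\mathcal E(w,u)$. If $e\le4/H$, then $L(w,u)^2/(e+1/H)\ge\epsilon^2/(5H)$, and we take $f=u$.

Suppose that $e>4/H$. The identity

$$u(y)^2-u(s)^2=(u(y)-u(s))^2+2u(s)(u(y)-u(s))$$

gives

$$L(w,u^2)=e+2q_w\big(u(Pu-u)\big)\ge e-2/H\ge e/2.$$

Also $\mathcal E(w,u^2)\le4e$, because $\|u\|_\infty\le1$. Therefore

$$\frac{L(w,u^2)^2}{\mathcal E(w,u^2)+1/H}\ge\frac{e^2/4}{17e/4}>\frac4{17H}\ge\frac{\epsilon^2}{5H}.\qquad∎$$

**Proof of Theorem 2.** For the left inequality, apply Lemma 1 to a function $g$ attaining $\operatorname{err}(w)$.

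For the right inequality, we may assume $d_\pi\ll q_w$. Put $\varrho=d_\pi/q_w$. By invariance of $d_\pi$, the variable $\varrho(s)(f(y)-f(s))$ has mean zero when $s\sim q_w$ and $y\sim P(\cdot|s)$. Under this law,

$$L(w,f)/z_w=\mathbb E\big[(1-\varrho(s))(f(y)-f(s))\big].$$

Cauchy–Schwarz gives $L(w,f)^2\le z_w\,\chi^2(d_\pi\|q_w)\,\mathcal E(w,f)$. ∎

**Proof of Lemma 5.** Weighting by $v/z_w$ changes the law of $(s,a)$ to $q_w(s)\pi(a|s)$. The conditional law of $y$ given $s$ is then $P(\cdot|s)$, which is (5). The proofs for Section 3.1 use the sampling model only through independence, (2) and (5). ∎

### B.2 The empirical loss

We use the following consequence of Lieb's concavity theorem [14, Corollary 3.3]. For a fixed symmetric matrix $F$ and a bounded random symmetric matrix $Z$,

$$\mathbb E\operatorname{tr}\exp(F+Z)\le\operatorname{tr}\exp\big(F+\log\mathbb Ee^Z\big).\tag{11}$$

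Write $x_+=\max\{x,0\}$ and $\Phi(x)=e^{x_+}-1-x_+$. These functions act on self-adjoint operators through their eigenvalues.

**Lemma 9.** *Let $X_1,\dots,X_n$ be i.i.d. positive semidefinite operators of trace at most one on a separable Hilbert space $\mathcal K$. Put $\Sigma=n\mathbb EX_1$ and $Y=\Sigma/2-\sum_jX_j$. Then*

$$\mathbb E\operatorname{tr}\Phi(Y)\le\min\{\dim\mathcal K,\ \tfrac12\operatorname{tr}\Sigma\}.$$

*Proof.* First let $N=\dim\mathcal K$ be finite. Since $\log x\le x-1$, and $e^{-x}\le1-x/2$ on $[0,1]$,

$$\log\mathbb Ee^{-X_j}\preceq\mathbb Ee^{-X_j}-I\preceq-\tfrac12\mathbb EX_j.$$

Apply (11) to one summand at a time, using monotonicity of the trace exponential. This gives $\mathbb E\operatorname{tr}e^Y\le N$. The inequality $\Phi(x)\le e^x$ yields the first bound. The inequality $\Phi(x)\le e^x-1-x$ yields

$$\mathbb E\operatorname{tr}\Phi(Y)\le N-N-\mathbb E\operatorname{tr}Y=\tfrac12\operatorname{tr}\Sigma.$$

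In infinite dimension, apply the second bound to $\Pi_NX_j\Pi_N$, where $\Pi_N$ projects onto the first $N$ vectors of an orthonormal basis. Since $Y$ is compact, $\Pi_NY\Pi_N\to Y$ in operator norm, so the ordered positive eigenvalues converge. Fatou's lemma, applied to the sum over eigenvalues and to the expectation, completes the proof. ∎

**Proof of Theorem 3.** Put

$$h=\mathbb E[v\psi],\qquad A=\mathbb E[v\,\psi\otimes\psi],\qquad\Gamma=K^{1/2}AK^{1/2},\qquad D_K=\langle h,Kh\rangle.$$

For $f\in\mathcal K$, we have $L(w,f)=\langle h,f\rangle$ and $\mathcal E(w,f)=\langle f,Af\rangle$. Also $\|\psi\|^2\le4$ and $\operatorname{tr}A\le8$.

*Step 1: bounds on $\Gamma$.* Apply Lemma 9 to $X_j=v_j\psi_j\otimes\psi_j/(4C)$ for $j\in I_0$. Then $\Sigma=mA/4$ and $Y=\frac m8(A-2\hat A)$, so $\mathbb E\operatorname{tr}\Phi(Y)\le\bar m$. By Markov's inequality, with probability at least $15/16$,

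$$\operatorname{tr}\Phi(Y)\le16\bar m.$$

For $x\ge0$, we have $\Phi(x)\ge x^2/2$ and $\Phi(x)\ge e^x/2-1$. On this event, $B=(A-2\hat A)_+$ therefore satisfies

$$\|B\|_F\le\frac{46\sqrt{\bar m}}m,\qquad\|B\|_{\rm op}\le\frac{8\log(2+32\bar m)}m.$$

Since $A\preceq2\hat A+B$ and $K$ commutes with $\hat A$,

$$0\preceq\Gamma\preceq2K\hat A+K^{1/2}BK^{1/2}.$$

Both norms are monotone on positive semidefinite operators, and $\|K\|_{\rm op}\le1/\lambda$. Hence

$$\frac{20\|\Gamma\|_F}m\le\tau,\qquad\|\Gamma\|_{\rm op}\le2+\frac{8\log(2+32\bar m)}{\lambda m}.\tag{12}$$

*Step 2: fluctuation of $\hat D$.* Condition on batch $I_0$, and put $\omega=\|\Gamma\|_F/m$. The errors $\xi_i=\hat h_i-h$ are independent and centered. Their common covariance satisfies

$$\Omega\preceq\frac1n\mathbb E[v^2\psi\otimes\psi]\preceq\frac Am.$$

The three terms on the right of

$$\hat D(w)-D_K=\langle\xi_1,Kh\rangle+\langle h,K\xi_2\rangle+\langle\xi_1,K\xi_2\rangle$$

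are centered and uncorrelated. Their total variance is

$$2\langle Kh,\Omega Kh\rangle+\|K^{1/2}\Omega K^{1/2}\|_F^2\le2\omega D_K+\omega^2.$$

By Chebyshev's inequality, with probability at least $15/16$,

$$|\hat D(w)-D_K|\le4\sqrt{2\omega D_K}+4\omega\le\tfrac12D_K+20\omega.$$

Together with (12), this gives

$$\tfrac12D_K-\tau\le\hat D(w)\le\tfrac32D_K+\tau.\tag{13}$$

*Step 3: proof of (8).* Using $f=Kh$ in the definition of $D(w)$,

$$D_K^2=L(w,Kh)^2\le D(w)\langle Kh,AKh\rangle\le D(w)\|\Gamma\|_{\rm op}D_K.$$

Thus $D_K\le D(w)\|\Gamma\|_{\rm op}$, and (8) follows from (12) and (13).

*Step 4: proof of (7).* Fix $g\in\mathcal G$ and put $\epsilon_g=|q_w(g)-d_\pi(g)|$. Since $z_w\ge1/2$, Lemma 1 gives a nonrandom $f$ with $\lambda\|f\|_{\mathcal K}^2\le1/H$ and

$$L(w,f)^2\ge\frac{\epsilon_g^2}{20H}\Big(\mathcal E(w,f)+\frac1H\Big).$$

By Markov's inequality, $\langle f,\hat Af\rangle\le16\,\mathcal E(w,f)$ with probability at least $15/16$. On this event, Cauchy–Schwarz gives

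$$L(w,f)^2\le D_K\langle f,(\hat A+\lambda I)f\rangle\le16D_K\Big(\mathcal E(w,f)+\frac1H\Big).$$

Hence $\epsilon_g^2\le320HD_K\le U(w)$, by (13).

We used three events, so $\epsilon_g^2\le U(w)$ and (8) hold together with probability at least $13/16$. Now choose a nonrandom sequence in $\mathcal G$ along which $\epsilon_g$ increases to its supremum. The events $\{\epsilon_g^2\le U(w)\}$ decrease along this sequence, so the probability bound passes to the limit. ∎

**Proof of Corollary 4.** Here $\lambda=1/(HS)$, $\bar m=\min\{m,S\}$ and $\|K\hat A\|_F\le\sqrt S$. Hence

$$H\tau\le920\rho_n^2.\tag{14}$$

Combine this with Theorem 3 and the bound $D(w)\le2\chi^2(d_\pi\|q_w)$ from Theorem 2. ∎

### B.3 The sample complexity

Write $\operatorname{Poi}(\theta)$ for the law of independent Poisson variables with mean vector $\theta$.

**Lemma 10.** *Let $\theta,\eta,u$ be finite vectors with $\theta_j>0$, $\eta_j\ge0$, $|u_j|\le\theta_j$ and $\sum_j\eta_j\le4$. Suppose that*

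$$\Upsilon:=\sum_j\frac{u_j^2}{\theta_j+\eta_j}\le1.$$

*Let $\zeta\sim\operatorname{Bernoulli}(p)$ with $p>0$, and let $\sigma$ be an independent uniform sign. Then the mixtures*

$$\mathsf P=\mathbb E\operatorname{Poi}(\theta+\zeta\eta),\qquad\mathsf Q=\mathbb E\operatorname{Poi}(\theta+\zeta\eta+\sigma u)$$

*satisfy $\chi^2(\mathsf Q\|\mathsf P)\le e^9\Upsilon^2/p$.*

*Proof.* Put $r=\theta+\eta$ and $\mathsf R=\operatorname{Poi}(r)$. Let $\mathsf P_\zeta,\mathsf Q_\zeta$ be the laws conditional on $\zeta$. Since $\mathsf P\ge p\mathsf R$, convexity gives

$$\chi^2(\mathsf Q\|\mathsf P)\le\frac1p\max_\zeta\Big\|\frac{\mathsf Q_\zeta-\mathsf P_\zeta}{\mathsf R}\Big\|_{L^2(\mathsf R)}^2.\tag{15}$$

Let $F_x$ be the density of $\operatorname{Poi}(r+\sqrt r\,x)$ with respect to $\mathsf R$, where vector operations are coordinatewise. Summing the Poisson series gives

$$\mathbb E_{\mathsf R}[F_xF_{x'}]=e^{\langle x,x'\rangle}=\sum_{l\ge0}\frac{\langle x^{\otimes l},x'^{\otimes l}\rangle}{l!}.$$

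Take $x=-(1-\zeta)\eta/\sqrt r$ and $y=u/\sqrt r$. Then $\|x\|\le2$ and $\|y\|^2=\Upsilon\le1$. The function inside the norm in (15) is $\frac12(F_{x+y}+F_{x-y})-F_x$, so its squared norm equals

$$\sum_{l\ge0}\frac1{l!}\Big\|\frac{(x+y)^{\otimes l}+(x-y)^{\otimes l}}2-x^{\otimes l}\Big\|^2.$$

On expanding the $l$-th tensor, all terms with fewer than two factors $y$ cancel. Its norm is therefore at most

$$\sum_{j\ge2}\binom lj\|x\|^{l-j}\|y\|^j\le3^l\Upsilon.$$

The series is thus at most $e^9\Upsilon^2$. ∎

**Proof of Theorem 6.** The second term of (9) equals

$$\min\{H^2S^{3/2}/m^2,\ H^2S/m^{3/2}\}.$$

Up to absolute constants, $\rho_n\le\epsilon$ is therefore equivalent to $n$ being at least the right side of (1). It suffices to show that a successful test exists when $\rho_n/\epsilon$ is below a small constant, and that success forces $\rho_n\lesssim\epsilon$.

*Upper bound.* If $w\propto w^\star$, then $D(w)=0$, and (8) gives $\hat D(w)\le\tau$. If $\operatorname{err}(w)\ge\epsilon$ and $\epsilon^2>1280\cdot920\,\rho_n^2$, then (7) and (14) give $\hat D(w)>\tau$. Each conclusion holds with probability at least $13/16$, and the test uses $3n$ transitions.

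*Lower bound, Step 1: two priors.* Suppose that a test succeeds with $n$ transitions. We have $n\ge1$, since the instances in Appendix A share all their known inputs. Put $m=n/C$, and use those instances with

$$\delta=64\epsilon,\qquad\Lambda=\frac{100m}\ell,\qquad t=\frac1\Lambda,\qquad p=\frac{\min\{1,\Lambda\}}{200}.$$

Under both priors, the $\zeta_i$ are independent $\operatorname{Bernoulli}(p)$ variables. Under the null prior, $\sigma=0$, so $w=w^\star$. Under the alternative prior, the $\sigma_i$ are independent uniform signs.

By Markov's inequality, $\sum_i\zeta_i\le\ell\min\{1,\Lambda\}/2$ with probability at least $0.99$. In that case, at least half of the leaves have $\zeta_i=0$, and $\nu\le2\ell$. By Lemma 8(c), the alternative prior gives $\operatorname{err}(w)\ge\epsilon$ with probability at least $0.99$.

*Step 2: reduction to independent counts.* The transition $(o,-,o)$ has probability $1-2/C$ in every instance. Conditional on not observing it, a transition has law proportional to the sum over $i$ of the following six weights.

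| Transition | Weight contributed by leaf $i$ |
|---|---|
| $(i,\pm,o)$ | $\frac12\big(b\pm b\sigma_i\delta+t\zeta_i\big)$ |
| $(i,\pm,i)$ | $\frac12\big(1-b\mp b\sigma_i\delta+t\zeta_i\big)$ |
| $(o,+,i)$ | $b+\kappa+t\zeta_i(1+2\kappa)$ |
| $(o,+,o)$ | $1-b-\kappa+t\zeta_i(1-2\kappa)$ |

The total weight is $2\nu$. Consider the experiment that reveals $6\ell$ independent Poisson counts whose means are $\Lambda$ times these weights. Given the instance, their total $X$ is Poisson with mean $2\Lambda\nu\ge200m$. Listed in uniformly random order, the counted transitions are $X$ independent draws from the conditional law.

To simulate $n$ transitions, mark each of $n$ positions independently with probability $2/C$. Fill the $J$ marked positions from this list and the other positions with $(o,-,o)$. The result can be coupled with an exact sample unless $J>X$, and

$$\Pr(J>X)\le\mathbb EJ\cdot\mathbb E\frac1{X+1}\le\frac{2m}{200m}=0.01.$$

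Run on the simulated sample, the test rejects with probability at most $1/3+0.01$ under the null prior, and at least $2/3-0.02$ under the alternative prior.

Under either prior, the blocks of six counts are i.i.d. across leaves. Call their laws $\mathsf P$ and $\mathsf Q$. We have shown that $\operatorname{TV}(\mathsf P^{\otimes\ell},\mathsf Q^{\otimes\ell})>0.3$. Since $\chi^2\ge4\operatorname{TV}^2$,

$$\big(1+\chi^2(\mathsf Q\|\mathsf P)\big)^\ell>1.36.\tag{16}$$

*Step 3: the information in one leaf.* The laws $\mathsf P$ and $\mathsf Q$ have the form in Lemma 10, with

$$\eta=\big(\tfrac12,\tfrac12,\tfrac12,\tfrac12,1+2\kappa,1-2\kappa\big).$$

The perturbation $u$ has magnitude $\Lambda b\delta/2$ in the first four coordinates and vanishes in the other two. In those four coordinates, $\theta_j\ge\Lambda b/2$. Thus

$$\Upsilon\le\frac{2(\Lambda b\delta)^2}{1+\Lambda b}.$$

If $\Upsilon\le1$, then Lemma 10 and (16) give $\ell\Upsilon^2/p\ge e^{-9}/4$. If $\Upsilon>1$, this inequality is immediate. In both cases,

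$$\delta^2\gtrsim\frac{(1+\Lambda b)\sqrt{\min\{1,\Lambda\}}}{\sqrt\ell\,(\Lambda b)^2}.$$

The numerator is at least $\sqrt{\min\{1,\Lambda\}}$. It is also at least $\Lambda b$: this is clear for $\Lambda\ge1$, and follows from $\sqrt\Lambda\ge\Lambda b$ for $\Lambda<1$. Substituting $\Lambda b=200m/(H\ell)$ gives

$$\delta^2\gtrsim\frac{H^2\ell\sqrt{\min\{\ell,m\}}}{m^2}+\frac{H\sqrt\ell}m\gtrsim\rho_n^2.$$

Since $\delta=64\epsilon$, the proof is complete. ∎

**Proof of Proposition 7.** We use Appendix A with all $\zeta_i=0$, so that $\nu=\ell$ and $\mu$ is fixed. Put $m=n/C$.

*(i)* Take $\delta=64\epsilon$. The null instance has $\sigma=0$. For the alternative, pair the leaves and give each pair the signs $(1,-1)$ or $(-1,1)$, independently and uniformly. An unpaired leaf gets sign zero. Lemma 8(c) gives $\operatorname{err}(w)\ge\epsilon$.

The test's observation is a function of $(\mathbf 1\{s=o\},a,s')$. Since $\sum_i\sigma_i=0$, the only outcomes of this triple whose probabilities depend on $\sigma$ are $(0,\pm,i)$. These have probabilities

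$$\frac{1-b\mp b\sigma_i\delta}{2C\ell}.$$

Let $\sigma'$ be an independent copy of $\sigma$. The $\chi^2$ divergence of the alternative mixture of $n$ such triples from their null law satisfies

$$1+\chi^2=\mathbb E\Big(1+\frac{b^2\delta^2}{C\ell(1-b)}\sum_i\sigma_i\sigma_i'\Big)^n\le\exp\Big(\frac{4m^2b^4\delta^4}\ell\Big).$$

Here we used $1+x\le e^x$, $\cosh x\le e^{x^2/2}$, and the fact that $\sum_i\sigma_i\sigma_i'$ is twice a sum of $\lfloor\ell/2\rfloor$ independent uniform signs. Success requires $\chi^2\ge4/9$, so

$$m\gtrsim\frac{\sqrt\ell}{b^2\delta^2}\asymp\frac{\sqrt S H^2}{\epsilon^2}.$$

*(ii)* We use Assouad's argument. Let $\sigma$ be uniform on $\{-1,1\}^\ell$, and take $\delta=\min\{1/2,\sqrt{H\ell/(128m)}\}$. Lemma 8 gives $w^\star\beta=\varrho w\beta\le3C$.

Given $\hat w$, put $\hat\varrho=q_{\hat w}/q_w$, and let $\hat\sigma_i$ be the sign of $\hat\varrho(o)-\hat\varrho(i)$, with ties broken arbitrarily. Lemma 8(b) and (10), applied to $u=\hat\varrho-\varrho$, give

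$$2\operatorname{err}(\hat w)\ge\frac\delta{8\ell}\,\#\{i:\hat\sigma_i\ne\sigma_i\}.$$

Flipping $\sigma_i$ affects only transitions from leaf $i$, which have probability $1/(C\ell)$. It exchanges the escape probabilities $b(1+\delta)$ and $b(1-\delta)$. The Kullback–Leibler divergence between Bernoulli laws with parameters $x$ and $x'$ is at most $(x-x')^2/(x'(1-x'))$. The divergence between the two sample laws is therefore at most

$$\frac{32mb\delta^2}\ell\le\frac12.$$

By Pinsker's inequality, $\Pr(\hat\sigma_i\ne\sigma_i)\ge1/4$ for every $i$. Averaged over $\sigma$, we obtain $\mathbb E\operatorname{err}(\hat w)\ge\delta/64$, so the same bound holds for some instance. ∎
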